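# ON THE POWER OF SAMPLE REUSE IN ON-POLICY OPTIMIZATION OF SMOOTH POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal policy optimization (PPO) uses each batch for several updates, in the hope of saving samples. We study how much can be saved under the assumptions that Jin, Li and Wang (2024) use for PPO-Clip: finitely many actions, bounded rewards and smooth action probabilities, with no bound on the score function. The task is to find an $\varepsilon$-stationary policy that is at most $\varepsilon$ worse than the initial one. Algorithms sample on-policy and access states only through the policy. For every $T\le1/\varepsilon$, we give a polynomial-time algorithm that evaluates each trajectory at no more than $T$ parameters and needs $\tilde O(\varepsilon^{-4}/T)$ trajectories, regardless of the dimension and the number of states. This improves the known rate $\varepsilon^{-4}$ to $\varepsilon^{-3}$. Conversely, every algorithm in this model needs $\tilde\Omega(\varepsilon^{-4})$ trajectories if $T=1$, and $\tilde\Omega(\varepsilon^{-7/2}T^{-5/4})$ if $T\le1/\varepsilon$. Heavy reuse is therefore polynomially better than every method with bounded reuse, including variance-reduced ones. No polynomial amount of reuse gives an exponent below 3 for all discount factors.

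## 1 INTRODUCTION

Policy gradient (PG) discards a trajectory after one update. PPO keeps it for several (Schulman et al., 2017), and this is a common explanation for its sample efficiency.

Jin, Li and Wang (2024) analyze PPO-Clip under an unusually weak condition. They require the probabilities $\pi_\theta(a|s)$ to be smooth and allow the score $\nabla\ln\pi_\theta(a|s)$ to be unbounded. With unbiased estimates, their rate amounts to $\tilde O(\varepsilon^{-4})$ batches for gradient norm $\varepsilon$. They end by suggesting that using a sample for $T$ steps could give an advantage over PG. Their bound does not show such a gain, because it depends only on the total step size taken on each batch.

When scores are well behaved, variance reduction already reaches $\varepsilon^{-3}$ with one or two evaluations per trajectory. The weaker condition changes the problem. An action of probability $p$ can contribute $\sqrt p$ to the gradient, and this contribution can change completely over a distance $\sqrt p$. Its outcome is seen only once in $1/p$ visits. These observations are too expensive to discard, but an algorithm that keeps using them may overfit them.

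We show that the suggested gain can be realized in full. Using each trajectory $T$ times divides the $\varepsilon^{-4}$ bound by $T$, up to logarithms, for all $T\le1/\varepsilon$ (Theorem 3.1). For on-policy algorithms that access states only through the policy, we also show that reuse is necessary. The exponent is exactly 4 without reuse and at least $7/2$ with bounded reuse (Theorem 3.2). The exponent 3 that we reach cannot be lowered uniformly in the discount factor (Theorem 3.3).

Our algorithm is not PPO-Clip itself. It replays stored outcomes to fit critics, and computes gradients from those critics on fresh states. The main tool is a chain of stored batches in which each batch corrects the overfitting of the previous one. The number of corrections decays geometrically along the chain, so the last batch is never overfitted.

## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESS

Consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,P,r,\gamma)$ with initial state $s_0$ and $\gamma\in(0,1)$. For policies $\pi_\theta$, $\theta\in\mathbb R^d$, let $V(\theta)=\mathbb E_{\pi_\theta}\sum_{h\ge0}\gamma^hr(s_h,a_h)$.

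A *sub-policy* is a nonnegative $\kappa(a|s)$ with $\sum_a\kappa(a|s)\le1$. The missing probability kills the process. Let $H$ be independent of the process, with $\mathbb P(H=h)=(1-\gamma)\gamma^h$. Let $d_\kappa(s)$ be the probability of arriving alive at $s_H=s$. Let $Q_\kappa(s,a)$ be the expected reward at time $H$ when starting from $(s,a)$, counted as zero if the process is killed. Put $G_\kappa(s,a)=d_\kappa(s)Q_\kappa(s,a)$.

For a measure $\mu$ on a finite set, write $\mu(f)=\sum_x\mu(x)f(x)$ and $\|f\|_\mu^2=\mu(\|f\|^2)$. A $\mathrm{Poi}(\mu)$ sample is a counting measure whose counts are independent Poisson variables with means $\mu(x)$.

### 2.2 POLICY GRADIENT

In this notation the policy gradient theorem (Sutton et al., 1999) reads
$$\nabla V(\theta)=(1-\gamma)^{-2}\,G_{\pi_\theta}(\nabla\pi_\theta).\tag{1}$$

Vanilla PG needs $\tilde O(\varepsilon^{-4})$ trajectories (Yuan et al., 2022). Recursive gradient estimates (Fang et al., 2018) give $O(\varepsilon^{-3})$ through Hessians (Shen et al., 2019), importance weights (Xu et al., 2020) or defensive mixtures (Paczolay et al., 2026). These three results need regularity beyond smooth probabilities.

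The closest lower bounds are those of Paczolay et al. (2026). They prove bounds of order $\varepsilon^{-4}$ for one-policy feedback and $\varepsilon^{-3}$ for two-policy feedback, in a black-box model whose rewards may depend on $\theta$. Our instances are MDPs with fixed rewards, and we allow derivatives of every order. We use the chain idea of Carmon et al. (2020) and Arjevani et al. (2023). Hiding sign vectors behind weakly biased data is also used in finite-sum lower bounds; see Zhou (2026) and the references there.

### 2.3 PROXIMAL POLICY OPTIMIZATION AND SAMPLE REUSE

PPO-Clip takes several gradient steps on a clipped surrogate built from one batch. Later analyses treat multiple epochs (Doering et al., 2026), learned critics (Su et al., 2026) and older batches (Montenegro et al., 2026).

Reuse is also the subject of adaptive data analysis, where general-purpose guarantees pay the square root of the number of queries (Bassily et al., 2016). We borrow two ideas from that area. One is to update a synthetic model only when it fails a test (Hardt & Rothblum, 2010). The other is to control overfitting by counting test outcomes (Dwork et al., 2015; Blum & Hardt, 2015). We organize gradient differences in a binary tree, as Arora et al. (2023) do.

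## 3 SETTING AND RESULTS

### 3.1 FORMULATION

An *on-policy algorithm* repeatedly chooses $\theta$ and receives a trajectory of $\pi_\theta$ from $s_0$, of any finite length. It sees the actions and rewards. Its only access to a visited state $s$ is to query the policy: for a chosen $\theta'$, it receives $\pi_{\theta'}(\cdot|s)$ and all its derivatives that exist at $\theta'$.

The algorithm has *reuse $T$* if each trajectory is queried at no more than $T$ parameters, counting the one that generated it. With Monte Carlo returns, PG and Hessian-aided PG have reuse 1, the two importance-weighted methods above have reuse 2, and PPO-Clip with $T$ steps per batch has reuse $T$.

We start from $\theta=0$ and call $\hat\theta$ an *$\varepsilon$-solution* if
$$\|\nabla V(\hat\theta)\|\le\varepsilon\qquad\text{and}\qquad V(\hat\theta)\ge V(0)-\varepsilon .$$
The second condition excludes useless answers. For example, saturating a softmax policy makes its gradient small without any data.

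Let $N_T(\varepsilon)$ be the least trajectory budget with which an on-policy algorithm of reuse $T$ finds an $\varepsilon$-solution with probability at least $2/3$, on every instance satisfying the assumptions below. Here $|\mathcal S|$ and $d$ are arbitrary. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithms and constants depending on $L,\hat r,|\mathcal A|,\gamma$.

### 3.2 ASSUMPTIONS

We use the two assumptions of Jin, Li and Wang (2024) on the policy and the reward.

**Assumption 3.1.** *For all $s,a$, the map $\theta\mapsto\nabla\pi_\theta(a|s)$ is $L$-Lipschitz.*

**Assumption 3.2.** *For all $s,a$, we have $|r(s,a)|\le\hat r$.*

For the upper bound, rescale so that $L=1/2$ and $r\in[0,1]$. A nonnegative $L$-smooth function $f$ satisfies $\|\nabla f\|^2\le2Lf$, as used in their Lemma A.1. Hence
$$\|\nabla\pi_\theta(a|s)\|^2\le\pi_\theta(a|s)\le1.\tag{2}$$
Also, $\nabla V$ is $\mathcal L$-Lipschitz for some $\mathcal L$ depending only on $|\mathcal A|$ and $\gamma$ (Lemma A.2).

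### 3.3 RESULTS

Estimating one gradient to accuracy $1/k$ takes about $k^2$ trajectories. Our key lemma estimates up to $k$ successive gradients at nearly the same cost.

**Lemma 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $T\le k$ be powers of two, and let $\delta\in(0,1/2)$. Suppose $\theta_0,\dots,\theta_{T-1}$ are chosen sequentially from the preceding estimates, with $\|\theta_{t+1}-\theta_t\|\le1/k$. There is an estimator that produces $\hat g_t$ at time $t$ such that, with probability at least $1-\delta$,*
$$\frac1T\sum_{t<T}\|\hat g_t-\nabla V(\theta_t)\|\le\frac\Gamma k,\qquad\Gamma=C_{|\mathcal A|,\gamma}\log^8(k/\delta).$$
*At time $t$ it samples only from $\pi_{\theta_t}$, and it queries the policy only at $\theta_0,\dots,\theta_t$. In expectation it uses $\tilde O(k^2)$ trajectories in total, and time polynomial in $k$, $d$ and $\log(1/\delta)$.*

The proof is in Appendix A.2. It has three steps.

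**Step 1.** The measure $G_{\pi_{\theta_t}}$ in (1) moves with $t$. We write it as a sum of measures $\mu$, each fixed on a dyadic block of time. Each $\mu$ is dominated by a measure $\nu$ that can be sampled from states alone, without executing the action in question.

**Step 2.** On-policy data reveal $\mu$ only at the rate $\pi_{\theta_t}(a|s)$. We pool these observations over the block. By (2), an action with a large gradient is observed at a correspondingly large rate, so the variances have a logarithmic sum.

**Step 3.** The pooled observations never enter a gradient directly. They are used only to test and correct critics, which are then evaluated on fresh samples of $\nu$. The chain of batches prevents overfitting.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for $1\le T\le1/\varepsilon$,*
$$N_T(\varepsilon)=\tilde O(\varepsilon^{-4}/T).$$
*In particular, $\tilde O(\varepsilon^{-3})$ trajectories suffice with reuse $\lfloor1/\varepsilon\rfloor$. The algorithm always samples from its current iterate and runs in expected time polynomial in $1/\varepsilon$ and $d$.*

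*Proof.* Round $T$ down to a power of two. Put $\delta=(1-\gamma)/(20k^2)$, and enlarge $\Gamma$ so that $\Gamma\ge\max\{1,\mathcal L\}$. Choose a power of two $k=\tilde O(1/\varepsilon)$ with $40\Gamma/k\le\varepsilon$.

Run epochs of $T$ steps, restarting the estimator in each epoch. The update is
$$\theta_{t+1}=\theta_t+\frac{\hat g_t}{k\|\hat g_t\|},$$
with no move if $\hat g_t=0$. Stop after the first epoch in which the average of $\|\hat g_t\|$ is at most $3\Gamma/k$. Return one of its $T$ iterates uniformly at random.

Smoothness gives
$$V(\theta_{t+1})-V(\theta_t)\ge\frac{\|\hat g_t\|-\|\hat g_t-\nabla V(\theta_t)\|}{k}-\frac{\mathcal L}{2k^2}.\tag{3}$$
With probability at least $0.9$, the bound of Lemma 3.1 holds in each of the first $2k^2/((1-\gamma)T)$ epochs. By (3), each of these epochs that does not stop gains at least $T/k^2$. Since $0\le V\le1/(1-\gamma)$, one of them stops.

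In that epoch the average of $\|\nabla V(\theta_t)\|$ is at most $4\Gamma/k$. The output therefore has gradient norm at most $\varepsilon$ with probability at least $0.9$. By (3), its value is at least $V(0)-2\Gamma/k$.

These epochs use $\tilde O(k^4/T)$ trajectories in expectation. Aborting at ten times this bound adds at most $0.1$ to the failure probability. $\square$

The next theorem shows that no method with bounded reuse can match this rate.

**Theorem 3.2.** *Let $L=\hat r=1$ and $|\mathcal A|=2$, and fix $\gamma\in(0,1)$. There is $c>0$ such that, for all sufficiently small $\varepsilon$ and all $1\le T\le1/\varepsilon$,*
$$N_1(\varepsilon)\ge\frac{c\,\varepsilon^{-4}}{\log^{1/2}(1/\varepsilon)},\qquad N_T(\varepsilon)\ge\frac{c\,\varepsilon^{-7/2}}{T^{5/4}\log^{1/4}(1/\varepsilon)}.$$

Thus $N_1(\varepsilon)=\tilde\Theta(\varepsilon^{-4})$. To reach $\tilde O(\varepsilon^{-3})$, reuse $\tilde\Omega(\varepsilon^{-2/5})$ is necessary and reuse $1/\varepsilon$ is sufficient. A variant of the construction limits what further reuse can achieve.

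**Theorem 3.3.** *Let $L=\hat r=1$ and $|\mathcal A|=2$, and fix $\gamma\in(1/2,1)$ and $p\ge1$. There is $c>0$ such that, for all sufficiently small $\varepsilon$ and all $T\le\varepsilon^{-p}$,*
$$N_T(\varepsilon)\ge c\,\varepsilon^{-3+2\log_2(1/\gamma)}.$$

The proofs are in Appendices A.3 and A.4.

## 4 CONCLUSION AND FUTURE WORKS

For smooth policies with unbounded scores, reuse lowers the on-policy exponent from exactly 4 to at most 3. Bounded reuse cannot bring it below $7/2$.

The exact trade-off for intermediate $T$ remains open, as does the exact exponent in this model at a fixed discount factor. Our lower bounds do not cover forced exploration, or critics that read state features outside the policy. Our algorithm has large logarithmic factors, and we do not know whether a simpler variant of PPO-Clip attains its rate.

## A APPENDIX

### A.1 AUXILIARY LEMMAS

**Lemma A.1.** *If $S\sim\mathrm{Poi}(\mu)$ and $f$ is a fixed vector-valued function, then with probability at least $1-2e^{-z}$,*
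$$\|S(f)-\mu(f)\|\le\sqrt{2z}\,\|f\|_\mu+z\|f\|_\infty .$$

*Proof.* For independent centered Euclidean vectors with $\|X_i\|\le c$ and $\sum_i\mathbb E\|X_i\|^2\le v$, Pinelis (1994) gives $\mathbb P(\|\sum_iX_i\|\ge u)\le2\exp(-u^2/(2v+2cu/3))$. Approximate each Poisson count by a binomial and pass to the limit. $\square$

**Lemma A.2.** *Let $M=|\mathcal A|/(1-\gamma)$. If sub-policies satisfy $0\le\kappa-\kappa'\le\rho$, then*
$$d_{\kappa'}\le d_\kappa,\qquad\sum_s(d_\kappa-d_{\kappa'})(s)\le M\rho,\qquad0\le Q_\kappa-Q_{\kappa'}\le\min\{1,M\rho\}.$$
*Moreover, $\nabla V$ is Lipschitz with constant $\mathcal L=5|\mathcal A|M/(1-\gamma)^2$.*

*Proof.* Couple the two processes until the $\kappa'$-process is killed. At each action it alone is killed with probability at most $|\mathcal A|\rho$, and $\mathbb EH\le1/(1-\gamma)$. This gives the displayed bounds. They imply $\|G_\kappa-G_{\kappa'}\|_1\le2|\mathcal A|M\rho$.

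Take $\kappa'=\min\{\pi_\theta,\pi_{\theta'}\}$. By (2), we get $\|G_{\pi_\theta}-G_{\pi_{\theta'}}\|_1\le4|\mathcal A|M\|\theta-\theta'\|$. The last claim follows from (1), (2) and $\|G_{\pi_\theta}\|_1\le|\mathcal A|$. $\square$

In the next two lemmas, $\mu\le\nu$ are unknown measures on a finite set $X$. A user chooses each query from the previous answers and from randomness independent of the procedure's samples.

**Lemma A.3 (reuse without overfitting).** *Let $n\ge2$ be an integer with $\nu(X)\le n$, let $\delta\in(0,1/2)$, and let $\iota=\lceil C_0\log(n/\delta)\rceil$ for a large absolute constant $C_0$. Suppose the user submits at most $n$ queries $\psi:X\to\mathbb R^d$ with $\|\psi\|_\infty\le1$. There is a procedure that, with probability at least $1-\delta$, estimates every $\mu(\psi)$ with error at most*
$$C\iota^4(1+\|\psi\|_\nu).$$
*It stores at most $\iota^2$ samples of $\mathrm{Poi}(\mu)$ and reads them only on the support of the current query. It draws $O(\iota^3)$ fresh samples of $\mathrm{Poi}(\nu)$ per query.*

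*Proof.* **The procedure.** Let $J=\lceil\log_2n\rceil+1$ and $\eta=320\iota$. Store independent samples $S_{ij}\sim\mathrm{Poi}(\mu)$ for $i,j\in[J]$. Put $S_{i0}=0$ and $D_{ij}=S_{ij}-S_{i,j-1}$.

Maintain critics $f_{ij}:X\to\mathbb R$, initially zero. The *stage* $\sigma(x)$ is the least $i$ with $\max_j|f_{ij}(x)|\le\eta$, or $J+1$ if there is none. Write $\psi_i=\psi\mathbf 1\{\sigma=i\}$, always with the current $\sigma$.

When a query arrives, draw $U_0\sim\mathrm{Poi}(\nu)$ and set $\lambda^2=3U_0(\|\psi\|^2)+8\iota$. For each $(i,j)$, let $U_{ij}$ be the average of $48\iota$ further fresh samples. Let $u_{ij}$ denote the change in $f_{ij}$ since the query arrived.

*Test $(i,j)$* draws a fresh $g\sim\mathcal N(0,I/(2\iota))$ and computes
$$q(x)=\frac1\lambda\,\mathrm{clip}\big(\langle\psi_i(x),g\rangle,-\|\psi_i(x)\|,\|\psi_i(x)\|\big),\qquad Z=D_{ij}(q)-U_{ij}\big(q\,(f_{ij}+u_{ij})\big).$$
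If $|Z|>2\eta$, the test *fires* and adds $\eta\,\mathrm{sign}(Z)\,q$ to $f_{ij}$.

Sweep through all tests until $\iota$ consecutive sweeps pass without firing. Then answer
$$\sum_{i,j}U_{ij}\big(\psi_i\,(f_{ij}+u_{ij})\big).\tag{4}$$

Allow at most $n$ firings in total, so that there are at most $\Lambda=4n\iota^3$ tests. A critic changes only at points in its own stage, and $|q|\le1$. Hence $|f_{ij}|\le2\eta$, the stages never decrease, and $f_{ij}$ is supported on $\{\sigma\ge i\}$. A critic is evaluated at a point by replaying the list of updates there.

**A good event.** Lemma A.1 with $z=\iota$ gives, for each query and each $U\in\{U_0,U_{ij}\}$,
$$\big|U(\|\psi\|^2)-\|\psi\|_\nu^2\big|\le\tfrac12\|\psi\|_\nu^2+2\iota .$$
Consequently,
$$U_{ij}(q^2)\le1,\qquad\lambda^2\le5\|\psi\|_\nu^2+14\iota.\tag{5}$$
The same lemma bounds the number of points in each $S_{ij}$ and each $U_{ij}$ by $100\iota n$.

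The *record* of a sample is the list of positions and signs of the firing tests that have read it. There are at most $(2\Lambda)^m$ records of length $m$. Fix a record, and simulate the interaction with those tests decided by the record. For a stored sample, the whole simulated run is independent of that sample. For $U_{ij}$, it is independent until the answer to its query is released. At any time, the real run agrees with the simulation for the record accumulated so far.

Apply Lemma A.1 with $z=(m+1)\iota$, for each record of length $m$ and after each simulated test. For $S_{ij}$ apply it to $f_{ij}$, $\psi_i$ and, if $j<J$, $f_{i,j+1}$. For $48\iota\,U_{ij}$ apply it to $u_{ij}f_{ij}$. The total failure probability so far is at most
$$Cn\iota^2\Lambda\sum_{m\ge0}(2\Lambda)^me^{-(m+1)\iota}\le\delta/2 .$$
Work on the complementary event. The bounds then hold in the real run, with $m$ the current record length.

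**Each firing makes progress.** Fix $(i,j)$ and drop the indices. Define $\Phi(f)=D(f)-\nu(f^2)/2$. During one query write $f=f^\circ+u$, and let $\Psi(u)=D(u)-U(f^\circ u+u^2)$.

By (5), a firing increases $\Psi$ by $\eta|Z|-\eta^2U(q^2)\ge\eta^2$. Suppose there have been $m'\ge1$ firings of this test during the query. Since $|uf|\le2\eta|u|\le8\eta^2$ and $z\le2m'\iota$,
$$|(U-\nu)(uf)|\le\sqrt{\frac{8z\eta^2\nu(u^2)}{48\iota}}+\frac{8z\eta^2}{48\iota}\le\frac{\nu(u^2)}2+\frac{m'\eta^2}2 .$$
It follows that
$$\Phi(f)-\Phi(f^\circ)=\Psi(u)+(U-\nu)(uf)+\tfrac12\nu(u^2)\ge m'\eta^2/2 .$$
Let $m_{ij}$ count all firings of test $(i,j)$ so far. Summing over queries gives, at every time,
$$D_{ij}(f_{ij})-\tfrac12\nu(f_{ij}^2)\ge m_{ij}\eta^2/2.\tag{6}$$

**Firings decay along the chain.** Put $\nu_i=\nu(\sigma\ge i)$ and $\bar m_{ij}=m_{i,j-1}+m_{ij}+m_{i,j+1}$, with $m_{i0}=m_{i,J+1}=0$.

Suppose $m_{ij}\ge1$. The records of $S_{ij}$ and $S_{i,j-1}$ have length at most $\bar m_{ij}$. With $z=2\iota\bar m_{ij}$, their deviations on $f_{ij}$ add up to at most
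$$2\sqrt{2z\,\nu(f_{ij}^2)}+4\eta z\le\tfrac18\nu(f_{ij}^2)+(16+4\eta)z\le\tfrac18\nu(f_{ij}^2)+\tfrac1{32}\eta^2\bar m_{ij}.$$
For $j\ge2$ their means cancel. For $j=1$ the mean is $\mu(f_{i1})\le\nu(|f_{i1}|)\le\nu(f_{i1}^2)/8+2\nu_i$. Combining this with (6),
$$\tfrac12\eta^2m_{ij}+\tfrac14\nu(f_{ij}^2)\le2\nu_i\mathbf 1\{j=1\}+\tfrac1{32}\eta^2\bar m_{ij}.\tag{7}$$
This also holds when $m_{ij}=0$, because then $f_{ij}=0$.

Summing (7) over $j$ gives $\sum_j\nu(f_{ij}^2)\le8\nu_i$. A point leaves stage $i$ only when some $|f_{ij}|$ exceeds $\eta$, so
$$\nu_{i+1}\le8\nu_i/\eta^2\le\nu_i/2 .$$
Next sum (7) with weights $2^j$, and use $\sum_j2^j\bar m_{ij}\le\frac72\sum_j2^jm_{ij}$. This gives
$$\sum_j2^jm_{ij}\le11\nu_i/\eta^2\le\nu_i/4 .$$
Three facts follow. There are at most $n/2$ firings, so the cap is never reached. Stage $J$ never fires, because $\nu_J\le1$, and hence $\psi=\sum_{i\le J}\psi_i$. Finally, $m_{iJ}=0$ for all $i$, so each $S_{iJ}$ has an empty record.

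**Accuracy.** Let $e_{ij}=D_{ij}(\psi_i)-U_{ij}(\psi_i(f_{ij}+u_{ij}))$. Unless clipping occurs at a sample point, $Z=\langle e_{ij},g\rangle/\lambda$. Given the past and the bound on sample sizes, clipping has probability at most $600\iota ne^{-\iota}\le0.3$.

If $\|e_{ij}\|\ge8\eta\lambda\sqrt{2\iota}$, then $|\langle e_{ij},g\rangle|\le2\eta\lambda$ has probability at most $0.2$. The test then fires with probability at least $1/2$. So, outside an event of probability $\Lambda2^{-\iota}\le\delta/2$, all $\|e_{ij}\|$ are below this threshold whenever an answer is released.

Since $\sum_jD_{ij}=S_{iJ}$, the error of (4) is
$$\sum_i(S_{iJ}-\mu)(\psi_i)-\sum_{i,j}e_{ij}.$$
The empty records bound its norm by $J(\sqrt{2\iota}\|\psi\|_\nu+\iota)+8J^2\eta\lambda\sqrt{2\iota}$. Now apply (5). $\square$

**Lemma A.4 (rare observations).** *Let $\nu(X)\le w$, let $B$ be a power of two, and let $\delta\in(0,1/2)$. In rounds $t=1,\dots,m$, the user submits $p_t:X\to[0,1]$ and $\psi_t:X\to\mathbb R^d$ with*
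$$\|\psi_t\|^2\le2(p_t+p_{t-1}),\qquad\|\psi_t\|\le1/m,$$
*where $p_0=0$. Put $\alpha=\sqrt{w/(Bm)}$ and $\iota=\log(2Bm(1+w)/\delta)$. Using $O(\iota^4)$ samples of $\mathrm{Poi}(Bp_t\mu)$ and $\mathrm{Poi}(B\nu)$ in round $t$, one can estimate the $\mu(\psi_t)$ online with average error at most $C\iota^6(1+\sqrt w)\alpha$, with probability at least $1-\delta$.*

*Proof.* Define the exposure $E_t=B\sum_{\tau\le t}p_\tau$. For each $b\in\{1,2,4,\dots,B\}$, run Lemma A.3 for $b\mu\le b\nu$, with $n=\lceil Bw\rceil+m+1$ and failure probability $\delta/B$. Its query in round $t$ is
$$\frac{\psi_t}{\alpha b}\,\mathbf 1\big\{b\le\min(E_t,B)<2b,\ \|\psi_t\|\le\alpha b\big\}.$$
Output $\alpha$ times the sum of the answers.

Each stored sample is built gradually. In round $t$, draw a $\mathrm{Poi}(Bp_t\mu)$ sample and add each of its points with probability
$$\frac{\min(E_t,b)-\min(E_{t-1},b)}{Bp_t}.$$
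To justify this, draw in advance independent Poisson processes of rate $\mu(x)$ on $[0,b]$, one for each $x$. Reveal each up to $\min(E_t(x),b)$ in round $t$. The exposures are determined by the past, so the two experiments have the same law by independence of increments. The final counts form a $\mathrm{Poi}(b\mu)$ sample, and they are complete on the support of the query. Lemma A.3 therefore applies.

Let $v_t=\nu\big(\|\psi_t\|^2/(1+\min(E_t,B))\big)$. The error in round $t$ has three parts:

- Each of the $O(\iota)$ copies contributes at most $C\iota^4(\alpha+\sqrt{3v_t})$.
- Points omitted because $\|\psi_t\|>\alpha b$ contribute at most $3v_t/\alpha$.
- Points with $E_t<1$ contribute at most $\sqrt{2wv_t}$, by Cauchy–Schwarz.

For each $x$, we have $\sum_tBp_t/(1+E_t)\le\log(1+Bm)$. The two conditions on $\psi_t$ thus give
$$\frac1m\sum_tv_t\le\frac wm\left(\frac{4\log(1+Bm)}B+\frac1{Bm}\right)\le C\iota\alpha^2 .$$
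Averaging the three parts and using Jensen's inequality proves the claim. $\square$

### A.2 PROOF OF LEMMA 3.1

*Proof.* Let $X=\mathcal S\times\mathcal A$ and $T=2^\ell$, and write $\pi_t=\pi_{\theta_t}$. For $0\le i\le\ell$, let $t_i=2^i\lfloor t/2^i\rfloor$. An *$i$-block* is a set of $2^i$ times with the same $t_i$.

**Freezing the measure.** Define sub-policies
$$\kappa_i=\big(\pi_{t_i}-(2^i-1)/k\big)_+ .$$
By (2), $|\pi_{t_i}-\pi_{t_{i+1}}|\le2^i/k$. Hence $\pi_t=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_\ell$ and $\kappa_i-\kappa_{i+1}\le2^{i+1}/k$.

Write $d_i=d_{\kappa_i}$ and $G_i=G_{\kappa_i}$, and put $d_{\ell+1}=G_{\ell+1}=0$. With $c_i=\min\{1,M2^{i+1}/k\}$, let
$$\mu_i=G_i-G_{i+1},\qquad\nu_i(s,a)=d_i(s)-(1-c_i)d_{i+1}(s).$$
These measures are determined at the start of each $i$-block and stay fixed on it. By Lemma A.2 and $T\le k$,
$$G_{\pi_t}=\sum_i\mu_i,\qquad0\le\mu_i\le\nu_i,\qquad\nu_i(X)\le w_i:=4|\mathcal A|M2^i/T .$$

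**Sampling from the current policy.** Let $H'$ be an independent copy of $H$, and run $\pi_t$ through time $H+H'$. Put
$$W_i=\prod_{h\le H+H',\,h\ne H}\frac{\kappa_i(a_h|s_h)}{\pi_t(a_h|s_h)},\qquad W_i'=\prod_{h<H}\frac{\kappa_i(a_h|s_h)}{\pi_t(a_h|s_h)},$$
and $W_{\ell+1}=W'_{\ell+1}=0$. Both sequences lie in $[0,1]$ and are nonincreasing in $i$.

Keeping $(s_H,a_H)$ with probability $r(s_{H+H'},a_{H+H'})(W_i-W_{i+1})$ produces a point with law $\pi_t\mu_i$. Alternatively, keep $s_H$ with probability $W_i'-(1-c_i)W'_{i+1}$ and attach a uniform action, which is never executed. This produces a point with law $\nu_i/|\mathcal A|$.

A Poisson number of trajectories, with mean $B$ or $|\mathcal A|B$ respectively, therefore gives a sample of $\mathrm{Poi}(B\pi_t\mu_i)$ or $\mathrm{Poi}(B\nu_i)$. Different samples use different trajectories.

**The queries.** Within an $i$-block,
$$\nabla\pi_t=\nabla\pi_{t_i}+\sum_{j<i}(\nabla\pi_{t_j}-\nabla\pi_{t_{j+1}}).\tag{8}$$
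For each $j\le i$, run Lemma A.4 on $(\mu_i,\nu_i)$ with $m=2^{i-j}$ and $B=2^jk^2/T$. Its rounds are the times $\tau$ in the block that are divisible by $2^j$, and its observation rate is $\pi_\tau$.

For $j=i$, the only query is $\nabla\pi_\tau$. For $j<i$, the first query is zero and the later ones are $\nabla\pi_\tau-\nabla\pi_{\tau-2^j}$. The hypotheses follow from (2) and Assumption 3.1. For each copy we condition on the past at its start, and regard all other copies, driven by independent seeds, as part of the user.

Every nonzero term of (8) is one of these queries. Add the corresponding answers over $i$ and $j$, and multiply by $(1-\gamma)^{-2}$, to obtain $\hat g_t$.

**Error and cost.** In every copy,
$$\alpha=\sqrt{w_i/(Bm)}=2\sqrt{|\mathcal A|M}/k,$$
and each answer is used at no more than $2^j$ times. Take a union bound over the $O(T)$ copies and sum over the at most $(\ell+1)^2$ pairs $(i,j)$. By (1), this gives the claimed error.

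Each pair has $T/2^j$ rounds in total, and each round uses $\tilde O(2^jk^2/T)$ trajectories in expectation. The total is $\tilde O(k^2)$. All weights, queries, exposures and critics at a state are computed from $\pi$ and $\nabla\pi$ at that state and the iterates so far. The numbers of tests and updates are polynomial. $\square$

### A.3 PROOF OF THEOREM 3.2

*Proof.* We may assume that the budget is $n\le\varepsilon^{-4}$. Counting the output, the algorithm then uses at most $N=\lceil\varepsilon^{-6}\rceil$ parameters. Put $m=\lceil8\log N\rceil$. We choose $\rho\in(0,1]$ and $\beta\in(0,1/2]$ with $T\beta^2\le1$ at the end.

**The objective.** Write $\theta=\rho y$, where $y=(y_1,\dots,y_K)\in(\mathbb R^m)^K$. Draw independent uniform $\zeta_t\in\{\pm1\}^m$. Put $v_t=\zeta_t/\sqrt m$ and $\delta_t=\|y_t-v_t\|$. Fix the following $C^\infty$ functions on $[0,\infty)$:

- $\chi$ takes values in $[0,1]$, equals 1 on $[0,1/2]$ and equals 0 on $[1,\infty)$.
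- $\omega_{u,u'}$ takes values in $[0,1]$, equals 0 on $[0,u]$ and equals 1 on $[u',\infty)$.
- $b$ takes values in $[0,1]$, is nonincreasing, is constant near 0 and vanishes on $[1/2,\infty)$. It has $b'\le-1$ on $[0.1,0.4]$.
- $\varphi$ is nondecreasing, equals the identity on $[0,1]$ and is constant on $[2,\infty)$.

Define gates
$$w_t(y)=\omega_{0.3,0.4}(\delta_t)\;\chi\Big(\sum_{j<t}\omega_{0.1,0.2}(\delta_j)^2\Big).$$
Their supports lie in the disjoint closed sets $\{\delta_t\ge0.3,\ \delta_j\le0.2\text{ for all }j<t\}$. The inner sum has a bounded block-diagonal Hessian, and its gradient is bounded wherever the sum is at most 1. So the first two derivatives of $w_t$ are bounded by absolute constants.

Let $C_\chi=1+2\|\chi'\|_\infty$, $R=2C_\chi+4$ and $\xi(z)=\chi(\|z\|^2/R^2)\,z$. Then $\|\xi\|\le R$, and the Jacobian of $\xi$ has norm at most $C_\chi$. Put
$$F_1=\sum_tw_t\langle v_t,\xi(y_t)\rangle,\qquad F_0=A\sum_tb(\delta_t)-\frac Z2\varphi(\|y\|^2/Z),\qquad F=F_0+F_1 .$$
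Here $A\ge3+\sup\|\nabla F_1\|$ is an absolute constant and $Z=2(A+R+1)K$. The Hessian of $F_0$ is bounded by an absolute constant, and $|F_0|=O(K)$.

We have $F(0)=0$, and $F\le-K$ when $\|y\|^2>Z$. We claim that
$$\|y\|^2\le Z\ \text{ and }\ \max_t\delta_t\ge0.1\quad\Longrightarrow\quad\|\nabla F(y)\|\ge0.4.\tag{9}$$

If some $\delta_t\in[0.1,0.4]$, then $\|\nabla_{y_t}F\|\ge A-1.4-\|\nabla F_1\|\ge1$. Otherwise, take the first $t$ with $\delta_t>0.4$. Near $y$, the gate $w_t$ equals 1 and the other gates vanish. If $\|y_t\|<R/2$, then
$$\nabla_{y_t}F=\big(1+A|b'(\delta_t)|/\delta_t\big)(v_t-y_t),$$
which has norm at least $0.4$. If $\|y_t\|\ge R/2$, then $\|\nabla_{y_t}F\|\ge\|y_t\|-C_\chi\ge2$. This proves (9).

**The MDP.** From $s_0$, regardless of the action, move to a fixed state $s_\star$ with probability $1/2$. Otherwise move to a random state $s=(o,(i_t,z_t)_{t\le K})$, where $o$ is a fair sign. Given $o$, the pairs are independent, $i_t$ is uniform on $[m]$, and $z_t$ is a sign with conditional mean $\beta o\zeta_{t,i_t}$.

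Action 1 earns reward 1 at $s_\star$ and reward $o$ at $s$. The process is then absorbed. All other rewards are zero, and the policy is uniform at $s_0$ and at the absorbing state.

For a small absolute constant $c_0$, set $\Delta=c_0\rho^2\beta/\sqrt m$ and $K=\lfloor c_0/\Delta\rfloor$. Define
$$\pi_\theta(1|s_\star)=\tfrac12+\Delta F_0(y),\qquad\pi_\theta(1|s)=c_0\rho^2\Big(2R+\sum_tw_t(y)\,z_t\,\xi(y_t)_{i_t}\Big).$$
These are probabilities, they are 1-smooth in $\theta$, and $\pi_\theta(1|s)\le\rho^2$. Taking expectations,
$$V(\theta)=\frac\gamma4+\frac{\gamma\Delta}2F(\theta/\rho).$$

We impose $\varepsilon=\gamma\Delta/(10\rho)$, so that
$$\rho\beta\asymp\varepsilon\sqrt m,\qquad K\asymp1/(\varepsilon\rho).\tag{10}$$
Points with $\|y\|^2>Z$ lose a constant amount of value. By (9), every $\varepsilon$-solution therefore has $\delta_t<0.1$ for all $t$.

Say that a parameter *hits* $t$ if $\delta_t\le1/2$. Let $\mathcal E$ be the event that every $t$ is hit by some parameter the algorithm uses or outputs. A successful algorithm has $\mathbb P(\mathcal E)\ge2/3$.

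**The information available.** Generate the action at a random state as $\mathbf 1\{U\le\pi_\theta(1|s)\}$, with $U$ uniform on $[0,1]$. Give the algorithm the following information.

- When a trajectory starts, it learns which branch was taken and the value of $U$. If $U\le\rho^2$, it also learns $o$.
- Whenever it uses a parameter, it learns which $t$ are hit and their $\zeta_t$.
- If that parameter lies in the support of $w_t$, it learns $(i_t,z_t)$ for the state concerned.

This determines all actions, rewards and derivatives in the original model. At most $T$ pairs are revealed for each random state, since the supports of the gates are disjoint.

Let $\mathbb Q$ be the law of this experiment when all $z_t$ are independent fair signs. A fixed $y_t$ can hit $t$ only if $\langle y_t/\|y_t\|,v_t\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3m/8}$.

Under $\mathbb Q$, fix all randomness other than $\zeta$, and fix the $K$ times of first hits. Each parameter is then a function of the $\zeta_t$ hit earlier. Summing over the choices of times gives
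$$\mathbb Q(\mathcal E)\le(Ne^{-3m/8})^K\le e^{-Km/4}.$$
By data processing, for small $\varepsilon$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\tfrac23\cdot\tfrac{Km}4-\log2\ge Km/7.\tag{11}$$

We now bound the divergence from above by the chain rule, conditionally on $\zeta$. Only newly revealed pairs contribute. Each contributes at most $\beta^2\hat o^2$, where $\hat o$ is the current posterior mean of that state's sign. The states with $U\le\rho^2$ thus contribute at most $n\rho^2T\beta^2$ in expectation.

Consider any other state after $j$ of its pairs have been revealed. Then $\hat o=\tanh(Y_j\,\mathrm{artanh}\,\beta)$, where $Y_j$ is the sum of the revealed products $z_t\zeta_{t,i_t}$. Given $o$, these products can be drawn in advance as independent signs of mean $\beta o$, whatever the order in which they are requested. Hence $\mathbb EY_j^2\le j+j^2\beta^2\le2j$.

Since $\mathrm{artanh}\,\beta\le2\beta$, such a state contributes at most $\sum_{j<T}8j\beta^4$. With (11), we obtain
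$$n\big(T\rho^2\beta^2+4T(T-1)\beta^4\big)\ge Km/7.\tag{12}$$

**Choice of parameters.** For $T=1$, take $\beta=1/2$. Then $\rho\asymp\varepsilon\sqrt m$, and (10) and (12) give $n\gtrsim\varepsilon^{-4}m^{-1/2}$.

For $T\le1/\varepsilon$, take $\beta=(\varepsilon^2m/T)^{1/4}$. Then $\rho\asymp(\varepsilon^2mT)^{1/4}$. The conditions $\rho\le1$, $\beta\le1/2$ and $T\beta^2\le1$ hold for small $\varepsilon$. Now (10) and (12) give
$$n\gtrsim\frac K{T\varepsilon^2}\asymp\varepsilon^{-7/2}T^{-5/4}m^{-1/4}.\qquad\square$$

### A.4 PROOF OF THEOREM 3.3

*Proof.* Keep the functions of Appendix A.3, now with $N=\lceil\varepsilon^{-p-5}\rceil$ and with $\rho$ a large absolute constant. Set $\Delta=10\rho\varepsilon/\gamma$. Let $K=2^D$ be the largest power of two not exceeding $c_0/\Delta$, and put $\beta=\Delta\sqrt m/(c_0\gamma^D)$. Since $\gamma^D\asymp\varepsilon^{\log_2(1/\gamma)}$ and $\gamma>1/2$, we have $\beta\le1/2$ for small $\varepsilon$.

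Define wider gates
$$\tilde w_t=\omega_{0.26,0.3}(\delta_t)\;\chi\Big(\sum_{j<t}\omega_{0.2,0.24}(\delta_j)^2\Big).$$
They have disjoint supports and bounded first and second derivatives. Moreover, $\tilde w_t=1$ on the support of $w_t$.

Keep $s_\star$, and replace the other branch by a binary tree of depth $D$ with leaves $1,\dots,K$. At each node, the policy moves right with probability $\sum\tilde w_t$, summed over the leaves of the right subtree. This is 1-smooth when $\rho$ is large enough.

Entering leaf $t$ produces a state $(t,i,z)$, where $i$ is uniform on $[m]$ and $z$ is a sign of mean $\beta\zeta_{t,i}$. At that state, action 1 has reward 1 and probability $c_0(2R+w_tz\,\xi(y_t)_i)$.

Whenever $w_t>0$, this branch reaches leaf $t$ surely. Hence $V$ is again a constant plus $\gamma\Delta F(\theta/\rho)/2$, and (9) applies. The routing probabilities near any parameter are determined by its hits, so (11) also applies.

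Each trajectory now contains at most one biased sign, however often it is queried. Thus $\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\beta^2$, and
$$n\ge\frac{Km}{7\beta^2}\asymp\varepsilon^{-3}\gamma^{2D}\asymp\varepsilon^{-3+2\log_2(1/\gamma)}.\qquad\square$$
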